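\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tpsi}{\tilde\psi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Multi-Task Reinforcement Learning with Low-Rank Rewards:\\ Known-Representation Regret in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
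We study $T$ reinforcement learning tasks that share the unknown dynamics of a linear Markov decision process with horizon $H$. At each step, their $d$-dimensional reward parameters lie in an unknown subspace of dimension $r$. Each task is played for $N$ episodes with noisy rewards. We give a polynomial-time algorithm with total regret $\tO(HT\sqrt{rN\min\{r,\log|\cA|\}})$ whenever $T\ge d^{r+4}+d^3H^2$ and $N\ge d^2$, where $\cA$ is the action set. This is the rate of a learner that is told the representation, and the required number of tasks does not grow with $N$. We assume nothing about Gaussianity, coverage, incoherence or task diversity, and we use no nonconvex optimization oracle. The main tool is an online subspace estimator that works in the $r$-th exterior power of $\bR^d$ and tolerates arbitrary task-dependent designs. We also show that $\mathrm{poly}(d,H)$ tasks suffice if computation is unrestricted. Under a hardness assumption for a structured noisy 3-XOR problem, no polynomial-time learner can make the exponent of $d$ independent of $r$.
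\end{abstract}

\section{Introduction}
Reinforcement learning (RL) is often applied to many Markov decision processes (MDPs) that differ only in their rewards. A recommendation service, for example, faces the same browsing dynamics for all of its users, while the preferences of each user combine a few latent factors. If these factors were known, the cost of learning a user would depend on their number $r$ and not on the dimension $d$ of the raw features. \emph{Can an efficient learner reach this cost without knowing the factors, and with no structural assumption on the rewards beyond low rank?}

Guo and Moothedath \cite{guo}, building on \cite{nagaraj}, identify three assumptions that stand in the way: Gaussian features, incoherence, and access to the solution of a nonconvex problem. To avoid them, they run one well-conditioned exploration policy on all tasks, estimate the rewards, and commit. Their guarantee needs such a policy to exist, and it depends on the smallest singular value of the reward matrix. Once the exploration episodes are charged, its regret is of order $N^{2/3}$.

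The obstacle to $\sqrt N$ regret is that every task must stay near its own optimal policy. Task $t$ therefore accumulates its own ill-conditioned design matrix $G_t$, and after whitening it sees the shared subspace $\cB$ only as $G_t^{1/2}\cB$. The whitened data then have no common subspace for a spectral method to find. We use the fact that $\theta\in\cB$ if and only if $\theta\wedge\omega=0$, where $\omega$ is the wedge product of a basis of $\cB$. This condition is linear in $\omega$, and it stays linear after any distortion $G_t^{1/2}$.

The paper makes the following contributions.
\begin{itemize}
\item We give an efficient online estimator of a shared subspace under arbitrary, adaptively chosen designs. Its error depends on their condition number only through a logarithm (Theorem~\ref{thm:sub}).
\item We use it in a polynomial-time RL algorithm that attains the regret of a known representation once $T\ge d^{r+4}+d^3H^2$, uniformly over $N\ge d^2$ (Theorem~\ref{thm:reg}). The tasks may be played in parallel or one after another. To our knowledge, no efficient algorithm was known to achieve this for general features, even for $H=1$ and $r=2$.
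\item We examine the exponent $r+4$. Unrestricted computation reduces it to $6$ (Proposition~\ref{prop:stat}). Conditionally on Assumption~\ref{as:xor}, no constant exponent is possible in polynomial time (Theorem~\ref{thm:hard}).
\end{itemize}

\noindent{\bf Organization:} Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prob} defines the model. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:ana}. Section~\ref{sec:comp} concerns the number of tasks, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
\noindent{\bf Low-rank reinforcement learning:} Nagaraj et al.\ \cite{nagaraj} introduced the model with deterministic rewards. For linear MDPs they assume reachability and a nearly isotropic exploration policy, and they leave efficient estimation open. The spectral estimate of \cite{guo} concentrates around a matrix whose column space is $\E[\psi\psi^\top]\cB$, where $\psi$ is the reward feature. It therefore identifies $\cB$ only when this covariance preserves $\cB$. We take the model from these papers and use none of their results. In a related model with low-rank value functions, Hu et al.\ \cite{hu} solve nonconvex programs and pay order $\sqrt{drN}$ per task, however large $T$ is. Their bandit results also allow adversarial action sets, which we do not treat.

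\noindent{\bf Multi-task linear bandits:} Regret of order $\sqrt N$ with a per-task term free of $d$ is known for Gaussian contexts or ellipsoidal action sets \cite{yang1,yang2}. The closest efficient result without task diversity is due to Duong, Wang and Zhang \cite{duong2}. For sequential tasks and an ellipsoidal action set, they obtain $\tO(Tr\sqrt N+d(TN)^{2/3}+Td^2+rN)$. This improves on independent learning only when $T\gg\sqrt N$. They ask how to widen that range and how to remove the ellipsoid assumption. Theorem~\ref{thm:reg} does both, at the price of a threshold on $T$ that is exponential in $r$. For tabular low-rank bandits, see \cite{jain,jedra}.

\noindent{\bf Low-rank matrix recovery:} Sharp rates for estimating a shared subspace are given in \cite{cai}, which lists task-dependent covariances among the remaining challenges. Exterior powers have been used to study identifiability in matrix completion \cite{tsakiris}. A different high-dimensional lifting was used for prediction with missing data in \cite{hazan}.

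\noindent{\bf Borrowed techniques:} Our rounding step uses the one-particle density matrix of a fermionic state \cite{coleman}. Passing from bandits to online subspace selection \cite{warmuth} follows \cite{duong1,duong2}, and the exponential weights of Proposition~\ref{prop:stat} follow \cite{duong1}. Estimating a subspace and then refining within it appears in \cite{jun}. Our planner is that of \cite{jin}, run with changing rewards as in \cite{amani}.

\section{Problem Formulation}\label{sec:prob}
\subsection{Notations}
We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\dist(x,\cU)$ for the distance from $x$ to a subspace $\cU$. The map $\clip_J$ is the projection onto an interval $J$. The letters $c,C$ without subscripts denote positive absolute constants. The notation $\tO$ hides a fixed power of $\log(dHTN)$.

\subsection{Multi-Task Reinforcement Learning}
The $T$ tasks share a finite state space $\cS$, a finite action space $\cA$, a horizon $H$ and unknown transition kernels $\bP_h$. Task $t$ has mean rewards $R_t=(R_{ht})_{h\le H}$ with values in $[0,1]$. Its initial state has a fixed distribution, which may depend on $t$. For a policy $\Pi$ and functions $g=(g_h)_{h\le H}$, let
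\[
V_t^\Pi(g)=\E_{\Pi}\sum_{h=1}^Hg_h(s_h,a_h),
\]
where the trajectory starts from the initial distribution of task $t$.

Each task is played for $N$ episodes. The $TN$ episodes occur one at a time, in an arbitrary order that is fixed in advance. This includes both round-robin and lifelong learning.

\subsection{Linear MDP}
There are known features $\phi,\psi:\cS\times\cA\to\bR^d$ of norm at most one such that
\[
R_{ht}(s,a)=\langle\theta^\star_{ht},\psi(s,a)\rangle,\qquad \bP_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle .
\]
We use the normalization of \cite{jin}: $\|\theta^\star_{ht}\|\le\sqrt d$, and $\|\sum_sv(s)\mu_h(s)\|\le\sqrt d$ whenever $|v|\le1$.

\begin{assumption}\label{as:rank}
For a known $1\le r\le d/2$ and each $h$, the vectors $\theta^\star_{h1},\dots,\theta^\star_{hT}$ lie in an unknown $r$-dimensional subspace $\cB_h$.
\end{assumption}

\begin{assumption}\label{as:noise}
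An observed reward is $Y=R_{ht}(s,a)+\eta$. The noise variables are independent of one another and of the randomness in the transitions. They have mean zero, are $1$-sub-Gaussian, and have a known variance $\sigma^2\in[0,1]$.
\end{assumption}

Deterministic rewards, as in \cite{guo,nagaraj}, are the case $\sigma=0$. It is the noise that makes the rank matter at the $\sqrt N$ scale. Without noise, a task meets at most $d$ features per step whose reward is not already determined by its own past.

\subsection{Learning Objective}
Let $\Pi_t^\star$ be optimal for task $t$, and let $\Pi_{tn}$ be the policy used in its $n$-th episode. We minimize
\[
\Reg(N,T)=\E\sum_{t=1}^T\sum_{n=1}^N\Big(V_t^{\Pi_t^\star}(R_t)-V_t^{\Pi_{tn}}(R_t)\Big),
\]
which charges every episode, including those used for exploration. A learner runs in polynomial time if it uses $\mathrm{poly}(d,H,T,N,|\cA|)$ feature evaluations, arithmetic operations and eigendecompositions. The polynomial may not depend on $r$ or $|\cS|$.

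\section{Multi-Task Representation Learning by Wedge Products (Wedge-RL)}\label{sec:alg}
Throughout the paper,
\begin{gather*}
D=\binom dr,\qquad \gamma=\min\Big\{1,\sqrt{rD/T}\Big\},\qquad \iota=\min\{r,\log(2d|\cA|)\},\\
\lambda=\frac1{2dTN},\qquad \chi=1+\frac N\lambda,\qquad \ell=\log(2\chi H).
\end{gather*}

\noindent{\bf The subspace learner:} Identify $\wedge^r\bR^d$ with $\bR^D$ through the orthonormal basis $e_{i_1}\wedge\dots\wedge e_{i_r}$, $i_1<\dots<i_r$. For a $d\times d$ matrix $X$, the matrix $\wedge^rX$ of its $r\times r$ minors maps $v_1\wedge\dots\wedge v_r$ to $Xv_1\wedge\dots\wedge Xv_r$. Let $L$ be the linear map from symmetric $d\times d$ matrices to symmetric $D\times D$ matrices determined by
\[
\omega^\top L(xx^\top)\,\omega=\|x\wedge\omega\|^2\qquad(x\in\bR^d,\ \omega\in\bR^D).
\]
Algorithm~\ref{alg:wedge} receives one input per task: a design matrix $G_t$, a whitened estimate $y_t$, and the covariance $C_t$ of that estimate. The matrix $M_t$ accumulates evidence against candidate vectors $\omega$. The quantity $x^\top A_tx$ serves as the squared distance from $x$ to the surviving candidates, in the geometry of task $t$.

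\begin{algorithm}[ht]
\caption{\textsc{Wedge}}\label{alg:wedge}
\begin{algorithmic}[1]
\State If $\gamma>1/400$, answer every input with $\cU_t=\mathrm{span}(y_t)$ and skip the remaining lines.
\State Set $\tau=\gamma/d$ and $M_1=I_D$.
\For{each input $(G_t,y_t,C_t)$, $t=1,\dots,T$}
\State $S_t=\wedge^r(G_t^{1/2})$, \quad $Z_t=\tr(S_tM_t^{-1}S_t)$, \quad $\rho_t=S_tM_t^{-1}S_t/Z_t$.
\State Define the symmetric $d\times d$ matrix $A_t$ by $x^\top A_tx=\tr(\rho_tL(xx^\top))$.
\State Return $\cU_t$, the span of $y_t$ and the eigenvectors of $A_t$ with eigenvalue below $1/2$.
\State $M_{t+1}=M_t+(\tau/Z_t)\,S_tL(y_ty_t^\top-C_t)S_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent{\bf The planner:} Before each episode, the planner is given a surrogate reward $g$ with $|g_h|\le9$. Let $(\phi_i,s_i')$ be the features and next states at step $h$ of all earlier episodes of all tasks, and let $\Lambda_h=I+\sum_i\phi_i\phi_i^\top$. Starting from $v_{H+1}=0$, the planner computes
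\[
\bar w_h=\Lambda_h^{-1}\sum_i\phi_iv_{h+1}(s_i'),\qquad
Q_h=g_h+\clip_{[-9(H-h),\,9(H-h)]}\big(\phi^\top\bar w_h+\beta\|\phi\|_{\Lambda_h^{-1}}\big),
\]
and $v_h=\max_aQ_h(\cdot,a)$. Here $\beta=CdH\sqrt\ell$ for a large constant $C$. The episode is played greedily with respect to $Q$.

\noindent{\bf The four stages:} Each task goes through epochs of doubling length, as in Algorithm~\ref{alg:main}. Stage~1 explores all $d$ directions, but so weakly that this is cheap. Stage~2 pools these weak measurements across tasks and gives each task a subspace of dimension at most $2r$. Stage~3 explores this subspace at full strength, and Stage~4 fits the reward within it. There is one copy of \textsc{Wedge} for each epoch and step, shared by all tasks.

\begin{algorithm}[ht]
\caption{\textsc{Wedge-RL} for task $t$ (all quantities are kept separately for each step $h$)}\label{alg:main}
\begin{algorithmic}[1]
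\State Set $\hat R^0=0$ and $u^0=0$.
\For{$j=1,2,\dots$, until $N$ episodes have been played}
\State $n=2^{j-1}$, \quad $\kappa_1=1+\sqrt{nr\gamma}$, \quad $\kappa_2=1+\sqrt{n\iota/r}$.
\Statex \textbf{\textsc{Stage 1: Weak exploration}}
\State Set $G=\lambda I$. Write $b(s,a)=\min\{1,\kappa_1\|\psi(s,a)\|^2_{G^{-1}}\}$ for the current $G$.
\State Play $n$ episodes with $g=\hat R^{j-1}-u^{j-1}+8b$. After each, add the observed $\psi\psi^\top$ to $G$.
\Statex \textbf{\textsc{Stage 2: Subspace estimation}}
\State Freeze $G$ and $b$. Let $y=G^{-1/2}\sum_i\psi_iY_i$, summed over Stage~1.
\State Send $(G,y,\sigma^2(I-\lambda G^{-1}))$ to copy $(j,h)$ of \textsc{Wedge}. Let $U$ be an orthonormal basis of the answer.
\Statex \textbf{\textsc{Stage 3: Exploration in the subspace}}
\State Set $z(s,a)=U^\top G^{-1/2}\psi(s,a)$ and $W=\lambda I$. Write $b'=\min\{1,\kappa_2\|z\|^2_{W^{-1}}\}$ for the current $W$.
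\State Play $n$ episodes with $g=\hat R^{j-1}-u^{j-1}+8(b'-b)_+$. After each, if $b'>b$ at the visited pair, \emph{keep} the sample and add its $zz^\top$ to $W$.
\Statex \textbf{\textsc{Stage 4: Reward estimation}}
\State $\hat w=W^{-1}\sum_{i\text{ kept}}z_iY_i$, \quad $\hat R^j=\clip_{[0,1]}(z^\top\hat w)$, \quad $u^j=\max\{b,b'\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Matrices of size $D$ are formed only when $\gamma\le1/400$, and then $D\le T$. The planner evaluates $Q_h$ only at observed states. Hence \textsc{Wedge-RL} runs in polynomial time for every $r$.

\section{Theoretical Analysis of Wedge-RL}\label{sec:ana}
\subsection{Preliminaries}
For the analysis, we append episodes to the schedule so that every task finishes its last epoch. This can only increase the regret. Every epoch has $n\le N$, and there are at most $K=4TN$ episodes in all.

The algorithm reads the rewards of a stage only after that stage has ended. We will repeatedly use the following consequence: \emph{at the moment they are read, the noise variables of a stage are independent of everything the algorithm has used so far, including the trajectories of that stage.}

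\begin{prop}[Elliptical potential {\cite[Lemma 11]{abbasi}}]\label{prop:ell}
Let $x_1,\dots,x_n\in\bR^k$ have norm at most one, let $\alpha>0$, and let $X_i=\alpha I+\sum_{j<i}x_jx_j^\top$. Then $\sum_i\min\{1,\|x_i\|^2_{X_i^{-1}}\}\le2k\log(1+n/\alpha)$.
\end{prop}

\begin{prop}[{\cite[Lemma D.4]{jin}}]\label{prop:self}
Let $\phi_i\in\bR^d$ be predictable with $\|\phi_i\|\le1$, let $s_i'$ be adapted, and let $\Lambda^{(k)}=I+\sum_{i\le k}\phi_i\phi_i^\top$. Let $\mathcal V$ be a class of functions bounded by $B$, with $\epsilon$-covering number $\mathcal N_\epsilon$ in the supremum norm. With probability at least $1-\delta$, for all $k$ and all $v\in\mathcal V$,
\[
\Big\|\sum_{i\le k}\phi_i\big(v(s_i')-\E[v(s_i')\mid\text{past}]\big)\Big\|^2_{(\Lambda^{(k)})^{-1}}\le4B^2\Big(\frac d2\log(k+1)+\log\frac{\mathcal N_\epsilon}\delta\Big)+8k^2\epsilon^2 .
\]
\end{prop}

Most vectors in $\wedge^r\bR^d$ do not represent a subspace. The next fact shows that any mixture of them can still be rounded to one.

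\begin{prop}\label{prop:round}
For all $x$, we have $0\preceq L(xx^\top)\preceq\|x\|^2I$. Let $\rho\succeq0$ have trace one, and define the symmetric matrix $A$ by $x^\top Ax=\tr(\rho L(xx^\top))$. Then $0\preceq A\preceq I$. The eigenvectors of $A$ with eigenvalue below $1/2$ span a space $\cU$ with $\dim\cU\le2r-1$, and $\dist^2(x,\cU)\le2x^\top Ax$ for all $x$.
\end{prop}
\begin{proof}
Complete a unit vector $x$ to an orthonormal basis. Then $L(xx^\top)$ is the orthogonal projection onto the basis wedges that do not contain $x$. This proves the first claim, and $0\preceq A\preceq I$ follows. Each basis wedge omits $d-r$ basis vectors, so $L(I)=(d-r)I$ and $\tr(I-A)=r$. Thus fewer than $2r$ eigenvalues of $I-A$ exceed $1/2$. On $\cU^\perp$, the eigenvalues of $A$ are at least $1/2$.
\end{proof}

\subsection{Guarantees on Estimates of the Reward Matrices}
The noise in a whitened estimate has squared norm of order $d$, while we need to detect squared errors of order $1/d$. The following lemma cancels the noise to first order.

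\begin{lemma}\label{lem:step}
Let $y=x+\xi$, where $\E\xi=0$, $\E\xi\xi^\top=C_0\preceq I$ and $\E\|\xi\|^4\le16d^2$. Let $0\preceq A\preceq I$ and $0<\tau\le1/(400d)$. Put
\[
p=\tau y^\top Ay,\qquad q=\tau\tr(AC_0),\qquad f=\tau x^\top Ax,\qquad\Phi=(1+p)(1-q).
\]
Then $\E\Phi\le1+f$ and
\[
\E[1/\Phi]\le1-\min\{f,1\}/200+256\tau^2d^2 .
\]
\end{lemma}
\begin{proof}
We have $\E p=f+q$ and $0\le q\le\tau d\le1/400$. Hence $\E\Phi=(1+f+q)(1-q)\le1+f$.

Suppose $f\le1/16$. Since $p\le2f+2\tau\|\xi\|^2$, we have $\E p^2\le8f^2+128\tau^2d^2\le f/2+128\tau^2d^2$. Therefore
\[
\E\frac1{1+p}\le\E(1-p+p^2)\le1-q-f/2+128\tau^2d^2 .
\]
Dividing by $1-q\in[1/2,1]$ gives the claim.

Suppose $f>1/16$. By Markov's inequality, $\tau\|\xi\|^2\le1/64$ with probability at least $1/2$. On that event, $\sqrt p\ge1/4-1/8$, so $1/(1+p)\le1-1/65$. Hence $\E[1/\Phi]\le(1-1/130)/(1-1/400)\le1-1/200$.
\end{proof}

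\begin{theorem}\label{thm:sub}
Let $\cB$ be a fixed $r$-dimensional subspace and let $(\cF_t)$ be a filtration. Suppose that $G_t\succ0$, $C_t$, $x_t$ and $y_1,\dots,y_{t-1}$ are $\cF_t$-measurable, and that for every $t\le T$:
\begin{enumerate}
\item Given $\cF_t$, the vector $\xi_t=y_t-x_t$ has mean zero, covariance $C_t\preceq I$, and $\E\|\xi_t\|^4\le16d^2$.
\item The condition number of $G_t$ is at most $\chi$, and $\|x_t\|^2\le\chi$.
\item $\dist^2(x_t,G_t^{1/2}\cB)\le1/T$.
\end{enumerate}
Then the outputs of Algorithm~\ref{alg:wedge} satisfy $\dim\cU_t\le2r$ and
\[
\frac1T\sum_{t=1}^T\E\dist^2(x_t,\cU_t)\le Cd\gamma\ell .
\]
\end{theorem}
\begin{proof}
Since $y_t\in\cU_t$, we always have $\E[\dist^2(x_t,\cU_t)\mid\cF_t]\le\tr C_t\le d$. This settles the case $\gamma>1/400$. Otherwise, we bound $\E\log\det M_{T+1}$ from both sides. Let $p_t,q_t,f_t,\Phi_t$ be the quantities of Lemma~\ref{lem:step} for $A_t$ and $y_t$.

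\emph{Errors increase the determinant.} Suppose $M_t\succ0$. Then $M_t^{-1/2}M_{t+1}M_t^{-1/2}=I+P-Q$, where
\[
P=\frac\tau{Z_t}M_t^{-1/2}S_tL(y_ty_t^\top)S_tM_t^{-1/2},\qquad
Q=\frac\tau{Z_t}M_t^{-1/2}S_tL(C_t)S_tM_t^{-1/2}.
\]
Both matrices are positive semidefinite, with $\tr P=p_t$ and $\tr Q=q_t<1$. Hence $M_{t+1}\succ0$, and by induction the algorithm is well defined. Moreover,
\[
\det(I+P-Q)=\det(I-Q)\det\big(I+(I-Q)^{-1/2}P(I-Q)^{-1/2}\big)\ge(1-q_t)(1+p_t)=\Phi_t .
\]
Using $\log\Phi_t\ge1-1/\Phi_t$, Lemma~\ref{lem:step} and $\tau d=\gamma$, we obtain
\begin{equation}\label{eq:low}
\E\log\det M_{T+1}\ge\frac1{200}\sum_t\E\min\{f_t,1\}-256\gamma^2T .
\end{equation}

\emph{The true subspace limits the determinant.} Let $\omega$ be the wedge product of an orthonormal basis of $\cB$, and let $m_t=\omega^\top M_t\omega$. Then $m_1=\|\omega\|^2=1$. By Cauchy--Schwarz, $\omega\omega^\top\preceq m_tM_t^{-1}$, and so
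\begin{equation}\label{eq:Z}
\|S_t\omega\|^2\le m_tZ_t .
\end{equation}
The vector $S_t\omega$ is the wedge product of a basis of $G_t^{1/2}\cB$. Its wedge with any element of that space vanishes. By condition~3 and Proposition~\ref{prop:round}, $\|x_t\wedge S_t\omega\|^2\le\|S_t\omega\|^2/T$. Since $\E[y_ty_t^\top-C_t\mid\cF_t]=x_tx_t^\top$, inequality \eqref{eq:Z} gives
\[
\E[m_{t+1}\mid\cF_t]=m_t+\frac\tau{Z_t}\|x_t\wedge S_t\omega\|^2\le(1+1/T)\,m_t .
\]
Thus $\E m_t\le3$ for all $t\le T$.

The eigenvalues of $S_t^2$ are products of $r$ eigenvalues of $G_t$, so its condition number is at most $\chi^r$. Hence $\tr S_t^2\le D\chi^r\|S_t\omega\|^2\le D\chi^rm_tZ_t$. By Proposition~\ref{prop:round},
\[
\E[\tr M_{t+1}-\tr M_t\mid\cF_t]\le\frac\tau{Z_t}\|x_t\|^2\tr S_t^2\le D\chi^{r+1}m_t .
\]
The arithmetic--geometric mean inequality and Jensen's inequality now yield
\begin{equation}\label{eq:up}
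\E\log\det M_{T+1}\le D\log\frac{\E\tr M_{T+1}}D\le D\log(1+3T\chi^{r+1})\le CrD\ell .
\end{equation}

\emph{Conclusion.} Since $rD=\gamma^2T$, inequalities \eqref{eq:low} and \eqref{eq:up} give $\sum_t\E\min\{f_t,1\}\le C\gamma^2T\ell$. Proposition~\ref{prop:round} gives $\dim\cU_t\le2r$ and
\[
\E[\dist^2(x_t,\cU_t)\mid\cF_t]\le\min\{2f_t/\tau,\,d\}\le(2/\tau)\min\{f_t,1\}.
\]
Summing over $t$ and substituting $\tau=\gamma/d$ proves the theorem.
\end{proof}

We next bound the bonuses that are collected. The rule for keeping samples also limits the effect of the subspace error on the regression in Stage~4. From now on, $\tpsi=G^{-1/2}\psi$ for the frozen matrix $G$.

\begin{lemma}\label{lem:bonus}
Fix a task, a step and an epoch. The bonuses $b$ collected in Stage~1 sum to at most $2d\kappa_1\ell$. The bonuses $(b'-b)_+$ collected in Stage~3 sum to at most $4r\kappa_2\ell$. Moreover,
\[
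\sum_{i\text{ kept}}\|\tpsi_i\|^2\le4r\kappa_2\ell/\kappa_1 .
\]
\end{lemma}
\begin{proof}
For $\kappa\ge1$ and $x\ge0$, we have $\min\{1,\kappa x\}\le\kappa\min\{1,x\}$. The first claim then follows from Proposition~\ref{prop:ell}. In Stage~3, only kept samples have a nonzero bonus. A kept sample has $b_i<b_i'\le1$, so $b_i=\kappa_1\|\tpsi_i\|^2$ and $\|z_i\|\le\|\tpsi_i\|\le1$. Proposition~\ref{prop:ell} in dimension at most $2r$ gives $\sum_{i\text{ kept}}b_i'\le4r\kappa_2\ell$. Both remaining claims follow.
\end{proof}

\begin{theorem}\label{thm:est}
Let Assumptions~\ref{as:rank} and~\ref{as:noise} hold, and fix an epoch $j$ with $n=2^{j-1}$. There are random nonnegative functions $e^j_t=(e^j_{ht})_{h\le H}$ such that
\[
|\hat R^j_{ht}-R_{ht}|\le u^j_{ht}+e^j_{ht}\quad\text{on }\cS\times\cA,
\]
and such that $\varepsilon_t^j=\max_\Pi V_t^\Pi(e_t^j)$ satisfies
\[
n\sum_{t=1}^T\E\,\varepsilon_t^j\le C\ell^2HT\big(\sqrt{r\iota n}+d\sqrt{r\gamma n}\big).
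\]
\end{theorem}
\begin{proof}
Fix $h$. Number the tasks in the order in which they call copy $(j,h)$ of \textsc{Wedge}. The schedule determines this order. We omit indices where possible.

\emph{Subspace error.} Let $\cF_t$ contain all trajectories observed, and all rewards read, just before task $t$ reads its Stage~1 rewards. The conditional mean of $y$ is
\[
x=G^{1/2}\theta^\star-\lambda G^{-1/2}\theta^\star ,
\]
and $\|\lambda G^{-1/2}\theta^\star\|^2\le\lambda d\le1/T$. Since mean rewards lie in $[0,1]$, we also have $\|x\|^2\le\|\theta^\star\|_G^2\le n+\lambda d\le2N\le\chi$. The condition number of $G$ is at most $1+n/\lambda\le\chi$.

The noise $\xi=\sum_i\tpsi_i\eta_i$ has covariance $\sigma^2(I-\lambda G^{-1})$. Its coordinates are $1$-sub-Gaussian, because $\sum_i\tpsi_i\tpsi_i^\top\preceq I$. They therefore have fourth moment at most $16$, and $\E\|\xi\|^4\le16d^2$. So Theorem~\ref{thm:sub} applies. With $\Delta_t=\dist(G^{1/2}\theta^\star_{ht},\cU_t)$, the triangle inequality and $d\gamma T\ge1$ give
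\begin{equation}\label{eq:Delta}
\sum_t\E\Delta_t^2\le Cd\gamma\ell T .
\end{equation}

\emph{Pointwise error.} Write $G^{1/2}\theta^\star=Uw+\delta$, where $\|\delta\|=\Delta$ and $\lambda\|w\|^2\le2N\lambda\le1$. Then $R=z^\top w+\tpsi^\top\delta$. With sums taken over kept samples,
\[
z^\top\hat w-R=z^\top W^{-1}\Big(-\lambda w+\sum_iz_i\tpsi_i^\top\delta+\sum_iz_i\eta_i\Big)-\tpsi^\top\delta .
\]
Define $\zeta(s,a)=z^\top W^{-1}\sum_iz_i\eta_i/\|z\|_{W^{-1}}$, with $\zeta=0$ where $z=0$. For any scalars $\alpha_i$, we have $\|\sum_iz_i\alpha_i\|_{W^{-1}}^2\le\sum_i\alpha_i^2$. Lemma~\ref{lem:bonus} therefore gives
\begin{align*}
|z^\top\hat w-R|&\le\|z\|_{W^{-1}}\Big(1+\Delta\sqrt{4r\kappa_2\ell/\kappa_1}+|\zeta|\Big)+\|\tpsi\|\Delta\\
&\le\frac{\kappa_2}2\|z\|^2_{W^{-1}}+\frac{\kappa_1}2\|\tpsi\|^2+e,
\qquad\text{where}\quad e:=\frac{3(1+\zeta^2)}{2\kappa_2}+\frac{7r\ell\Delta^2}{\kappa_1}.
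\end{align*}
Where $u<1$, neither bonus is truncated, so the right side equals $(b'+b)/2+e\le u+e$. Clipping can only reduce the error. Where $u=1$, we have $|\hat R-R|\le1=u$. This proves the first claim.

\emph{Noise under the worst policy.} Condition on everything used before the Stage~3 rewards are read. We claim that $\E\max_\Pi\E_\Pi\zeta(s_h,a_h)^2\le4\iota$. First, $\zeta^2\le\|\sum_iz_i\eta_i\|^2_{W^{-1}}$ everywhere, and this has expectation at most $2r$.

Second, for $h>1$ the distributions $\bP_{h-1}(\cdot\mid s,a)$ span a space of dimension at most $d$. Choose a basis of maximal volume among them. By Cramer's rule, each of the distributions has coefficients in $[-1,1]$ in this basis (a barycentric spanner \cite{awerbuch}). The sum $\nu$ of the basis has mass at most $d$, and it dominates the law of $s_h$ under every policy. For $h=1$, let $\nu$ be the initial distribution. Each $\zeta(s,a)$ is $1$-sub-Gaussian, so $\E\exp(\zeta^2/4)\le\sqrt2$. Two applications of Jensen's inequality give
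\[
\E\max_\Pi\E_\Pi\zeta^2\le4\log\sum_{s,a}\nu(s)\,\E\exp\big(\zeta(s,a)^2/4\big)\le4\log(2d|\cA|).
\]
This proves the claim. Combining it with \eqref{eq:Delta} and summing over $h$,
\[
\sum_t\E\,\varepsilon_t^j\le CHT\big(\iota/\kappa_2+rd\gamma\ell^2/\kappa_1\big).
\]
It remains to use $\kappa_2\ge\sqrt{n\iota/r}$ and $\kappa_1\ge\sqrt{nr\gamma}$.
\end{proof}

\begin{remark}
Neither theorem asserts that $\cB_h$ is recovered. Under our assumptions it need not even be identifiable. Each task only needs a subspace that is accurate in its own geometry, which is why no singular value or coverage parameter appears.
\end{remark}

\subsection{Regret Analysis}
We first show that the unknown dynamics are paid for once, and not once per task. Suppose episode $k$ of the schedule belongs to task $t$, and has surrogate reward $g^k$ and policy $\Pi_k$. Put $\delta_k=\max_\Pi V_t^\Pi(g^k)-V_t^{\Pi_k}(g^k)\ge0$.

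\begin{lemma}\label{lem:plan}
$\E\sum_k\delta_k\le C\ell\sqrt{d^3H^4TN}$.
\end{lemma}
\begin{proof}
Every surrogate has the form
\[
\clip_{[0,1]}(\psi^\top\theta)-\max\{b_1,b_2\}+8(b_3-b_4)_+,\qquad b_i=\min\{1,\psi^\top X_i\psi\},\quad X_i\succeq0,
\]
and so takes values in $[-1,9]$. Each $v_h$ is therefore described by the $O(d^2)$ parameters $\theta,X_1,\dots,X_4,\bar w_h,\beta^2\Lambda_h^{-1}$. Changing each of these by at most $\epsilon\le1$ in norm changes $v_h$ by $O(\sqrt\epsilon)$ uniformly.

Except with probability $1/K$, all noise variables are at most $KH$ in absolute value. On this event, the parameters are bounded by a fixed polynomial in $dHK$, since $G,W\succeq\lambda I$ and $\Lambda_h\succeq I$. All the functions $v_h$ then lie in one fixed class, which is bounded by $9H$ and has $\log\mathcal N_{1/K}\le Cd^2\ell$.

Apply Proposition~\ref{prop:self} at each step, with $\epsilon=1/K$ and $\delta=1/(KH)$. Regularization adds a bias of at most $9H\sqrt d\,\|\phi\|_{\Lambda_h^{-1}}$. Hence, except with probability $2/K$,
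\begin{equation}\label{eq:conf}
|\phi^\top\bar w_h-\bP_hv_{h+1}|\le\beta\|\phi\|_{\Lambda_h^{-1}}\quad\text{on }\cS\times\cA
\end{equation}
for all steps and episodes.

Whether \eqref{eq:conf} holds in episode $k$ is determined before that episode starts. If it holds, then
\[
0\le Q_h-g_h-\bP_hv_{h+1}\le2\beta\|\phi\|_{\Lambda_h^{-1}} .
\]
By backward induction, the left inequality shows that $v_1$ dominates the optimal value for $g^k$. The right inequality then gives $\delta_k\le2\beta\,\E_{\Pi_k}\sum_h\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}$. If \eqref{eq:conf} fails, then $\delta_k\le10H$. By Cauchy--Schwarz and Proposition~\ref{prop:ell},
\[
\E\sum_k\delta_k\le2\beta H\sqrt{2dK\log(1+K)}+20H .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:reg}
Under Assumptions~\ref{as:rank} and~\ref{as:noise}, \textsc{Wedge-RL} runs in polynomial time and satisfies
\[
\Reg(N,T)\le C\ell^2\Big(HT\sqrt{r\iota N}+Hd\,r^{3/4}D^{1/4}T^{3/4}\sqrt N+dHT+\sqrt{d^3H^4TN}\Big).
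\]
In particular, if $T\ge d^{r+4}+d^3H^2$ and $N\ge d^2$, then
\[
\Reg(N,T)\le C\ell^2\,HT\sqrt{rN\min\{r,\log(2d|\cA|)\}} .
\]
\end{theorem}
\begin{proof}
Fix a task and omit its index. Let $P^j=V^{\Pi^\star}(u^j)$ be the uncertainty along the optimal policy after epoch $j$. Set $e^0=1$. Then $|\hat R^0-R|\le u^0+e^0$, $P^0=0$ and $\varepsilon^0=H$.

In an episode $k$ of epoch $j$, the surrogate is $g^k=\hat R^{j-1}-u^{j-1}+8b^k$, where $b^k$ denotes the current bonus of Stage~1 or Stage~3. By Theorem~\ref{thm:est},
\[
R-2u^{j-1}-e^{j-1}+8b^k\le g^k\le R+e^{j-1}+8b^k .
\]
We combine this with $V^{\Pi_k}(g^k)\ge V^{\Pi^\star}(g^k)-\delta_k$ and obtain
\[
V^{\Pi^\star}(R)-V^{\Pi_k}(R)+8V^{\Pi^\star}(b^k)\le2P^{j-1}+2\varepsilon^{j-1}+8V^{\Pi_k}(b^k)+\delta_k .
\]
Bonuses decrease within a stage, and the final bonuses of the two stages add up to $b+(b'-b)_+=u^j$. Let $n_j=2^{j-1}$. Summing over the $2n_j$ episodes of epoch $j$ gives
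\[
\sum_k\big(V^{\Pi^\star}(R)-V^{\Pi_k}(R)\big)+8n_jP^j\le4n_jP^{j-1}+4n_j\varepsilon^{j-1}+\sum_k\big(8V^{\Pi_k}(b^k)+\delta_k\big).
\]
For $j\ge2$ we have $4n_j=8n_{j-1}$. Hence the terms in $P$ telescope when we sum over epochs. The expectation of $V^{\Pi_k}(b^k)$ is the expected bonus collected in episode $k$, and these bonuses are bounded by Lemma~\ref{lem:bonus}. Summing also over tasks,
\[
\Reg(N,T)\le4HT+8\sum_jn_j\sum_t\E\,\varepsilon_t^j+8HT\ell\sum_j(2d\kappa_1+4r\kappa_2)+\E\sum_k\delta_k ,
\]
where $\kappa_1,\kappa_2$ are those of epoch $j$. There are at most $C\ell$ epochs, and $\sum_j\sqrt{n_j}\le C\sqrt N$. Theorem~\ref{thm:est} and Lemma~\ref{lem:plan} now give
\begin{equation}\label{eq:reg}
\Reg(N,T)\le C\ell^2\Big(HT\big(\sqrt{r\iota N}+d\sqrt{r\gamma N}+d\big)+\sqrt{d^3H^4TN}\Big).
\end{equation}
The first bound follows from $\gamma\le\sqrt{rD/T}$.

For the second bound, note that $rD\le d^r$, so $T\ge d^{r+4}$ implies $\gamma\le d^{-2}$. Together with $N\ge d^2$ and $T\ge d^3H^2$, this makes every term of \eqref{eq:reg} at most the first.
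\end{proof}

\begin{remark}[Optimality]
Let $r\ge2$ and $N\ge d^2$. Take a single state, standard Gaussian noise, and a subspace $\cB_h=\mathrm{span}(e_1,\dots,e_r)$ that is revealed to the learner. Under a product prior, the problem splits into $HT$ independent bandits. With the $r$ actions $e_1,\dots,e_r$, every learner has regret at least $cHT\sqrt{rN}$ \cite[Theorem 15.2]{ls}. With the $2^{r-1}$ actions $(1,\pm1,\dots,\pm1)/\sqrt r$, the lower bound is $cHTr\sqrt N$ \cite[Theorem 24.1]{ls}. So in both regimes, the second bound of Theorem~\ref{thm:reg} is optimal in $H$, $T$, $r$ and $N$ up to logarithmic factors.
\end{remark}

\section{Computational Analysis}\label{sec:comp}
Theorem~\ref{thm:reg} needs a number of tasks that is polynomial in $d$ only for fixed rank. We show that this requirement is not statistical. We then give conditional evidence that efficient learners cannot avoid an exponent that grows with $r$.

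\subsection{Unrestricted Computation}
\begin{prop}\label{prop:stat}
There is an exponential-time learner that satisfies \eqref{eq:reg} with $\gamma=\min\{1,\sqrt{rd/T}\}$. In particular, it has regret $\tO(HT\sqrt{r\iota N})$ when $T\ge d^6+d^3H^2$ and $N\ge d^2$.
\end{prop}
\begin{proof}
It suffices to replace Algorithm~\ref{alg:wedge} by a procedure that satisfies Theorem~\ref{thm:sub} for the new $\gamma$. As before, we may assume $\gamma\le1/400$ and set $\tau=\gamma/d$.

Take a $1/(\chi\sqrt T)$-net of the orthonormal $d\times r$ matrices in operator norm, of size at most $(3\chi\sqrt T)^{dr}$. For $B$ in the net, define $f_t(B)$ and $\Phi_t(B)$ as in Lemma~\ref{lem:step}, with $A$ the projection onto the orthogonal complement of the range of $G_t^{1/2}B$. Draw $B_t$ with probability proportional to the weight $\prod_{s<t}\Phi_s(B)^{-1}$. Return the span of $y_t$ and the columns of $G_t^{1/2}B_t$.

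Let $\Omega_t$ be the average weight over the net, so that $\Omega_1=1$. Lemma~\ref{lem:step} and $\log x\le x-1$ give
\[
\E\log(\Omega_{t+1}/\Omega_t)\le-\E\min\{f_t(B_t),1\}/200+256\gamma^2 .
\]
Let $B^\circ$ be the net point closest to an orthonormal basis of $\cB$. Conditions~2 and~3 show that $x_t$ is within $2/\sqrt T$ of the range of $G_t^{1/2}B^\circ$. Hence $\E\log\Phi_t(B^\circ)\le4/T$ by Lemma~\ref{lem:step}, and
\[
\E\log\Omega_{T+1}\ge-dr\log(3\chi\sqrt T)-4 .
\]
It follows that $\sum_t\E\min\{f_t(B_t),1\}\le C\gamma^2T\ell$. The proof ends as in Theorem~\ref{thm:sub}.
\end{proof}

\subsection{Polynomial-Time Learners}
The auxiliary symbols of this subsection are local to it. Fix an integer $a\ge1$. For a size parameter $n\to\infty$, set
\[
g=20a,\qquad T=n^{2a},\qquad v=\lfloor n^{1/20}\rfloor,\qquad m=\lceil v^{1+1/(2g)}\rceil\le n^{1/10}.
\]
We construct a graph on $[v]$ with $m$ edges and no cycle shorter than $g$. Repeatedly join two vertices that are at distance at least $g$ and have degree below $k=\lfloor(v/2)^{1/g}\rfloor$. When this stops, at most $k^g\le v/2$ vertices have degree below $k$. For large $n$ there are then at least $vk/4\ge m$ edges, and we retain $m$ of them.

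For each $t\in[T]$ and each edge $e=(i,j)$ with $i<j$, draw an independent uniform index $\alpha_{te}\in[n]$. In the \emph{null} distribution, the signs $x_{te}$ are independent and uniform. In the \emph{planted} distribution,
\[
x_{te}=w_{ti}\,w_{tj}\,b_{\alpha_{te}}\,\eta_{te}.
\]
Here the $w_{ti}$ and $b_\alpha$ are hidden uniform signs, and the $\eta_{te}$ are independent signs that equal $-1$ with probability $1/(2m)$.

\begin{assumption}\label{as:xor}
For every fixed $a$, every polynomial-time test that is given $(\alpha,x)$ distinguishes the two distributions with advantage $o(1/\log n)$.
\end{assumption}

This is a low-noise 3-XOR assumption in the style of Alekhnovich \cite{alek}. It concerns a structured random system, and we do not derive it from the usual assumption on uniformly random systems.

As evidence for it, we check that no short parity test succeeds. Suppose the hidden signs cancel in the product of $s\ge1$ equations. Every task involved then contributes a cycle, so at most $s/g$ tasks are involved. There are at most $(2mT^{1/g})^s$ such sets of equations. Every index $\alpha$ must also occur an even number of times, which has probability at most $(s/n)^{s/2}$. The expected number of cancelling sets with $s\le\sqrt n$ is thus at most $\sum_{s\ge1}(2n^{-1/20})^s=o(1)$. So with high probability over $\alpha$, the planted signs are $\lfloor\sqrt n\rfloor$-wise independent and every parity has bias at most $\exp(-n^{2/5})$. Properties of this kind do not by themselves imply hardness; see \cite{blasiok}.

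\begin{theorem}\label{thm:hard}
Let Assumption~\ref{as:xor} hold. For every integer $a\ge1$ there is $c_a>0$ such that every polynomial-time learner has
\[
\Reg(N,T)\ge r^{1/2+c_a}\,T\sqrt N
\]
on a sequence of instances with $r\to\infty$. These instances have one state, $H=1$, standard Gaussian noise, $T\ge d^a$ and $N\ge d^2$. Their parameters $d,T,N,|\cA|$ are polynomial in $r$.
\end{theorem}

For $a\ge7$, the learner of Proposition~\ref{prop:stat} has regret $T\sqrt{rN}\,\mathrm{polylog}(r)$ on these instances.

\begin{proof}
Set
\[
J=\lceil2\log_2T\rceil,\quad r=3+Jv,\quad d=3+Jv(n+1),\quad N=T^{10},\quad\epsilon=\tfrac14\sqrt{m/N}.
\]
For large $n$, we have $d\le n^2$ and $\sqrt m/100\ge r^{1/2+1/(8g)}$. Suppose that a polynomial-time learner has regret at most $T\sqrt{mN}/100$ on all instances with these parameters and $Tm$ actions, for all large $n$. We build a test that contradicts Assumption~\ref{as:xor}.

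\emph{The test.} Take $J$ independent samples $(\alpha^l,x^l)$, either all null or all planted. For each task, choose a uniform edge $e_t$ and flip $x^l_{te_t}$ for every $l$. Call the resulting signs $\tilde x^l$. The actions are the pairs $(t,e)$. Apart from three initial coordinates, $\bR^d$ has unit vectors $\mathbf e_{l,i}$ and $\mathbf e_{l,i,\alpha}$, for $l\in[J]$, $i\in[v]$ and $\alpha\in[n]$. For $e=(i,j)$ and $\varphi_t=2\pi t/T$, define
\[
f_{te}=\sum_{l=1}^J\big(\mathbf e_{l,i}-\tilde x^l_{te}\,\mathbf e_{l,j,\alpha^l_{te}}\big),\qquad
\psi(t,e)=\tfrac12\big(1,\cos\varphi_t,\sin\varphi_t,f_{te}/\sqrt{2J}\big).
\]
Run the learner within its time bound. When task $t$ plays $(t',e)$, answer with a unit-variance Gaussian of mean
\begin{equation}\label{eq:sim}
\tfrac12+\tfrac14\cos(\varphi_t-\varphi_{t'})+\epsilon\,\mathbf 1\{(t',e)=(t,e_t)\}.
\end{equation}
Let $F$ be the fraction of all $TN$ episodes in which the current task $t$ plays $(t,e_t)$. The test accepts with probability $F$.

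\emph{Null case.} The features are independent of the edges $e_t$. Fix $t$, and condition on the features and on the edges chosen for the other tasks. Let $N_e$ be the expected number of times that task $t$ plays $(t,e)$ when the last term of \eqref{eq:sim} is deleted for that task. By Pinsker's inequality, when $e_t=e$ the expected fraction of such plays is at most $N_e/N+\epsilon\sqrt{N_e}/2$. We average over $e$ and use $\sum_eN_e\le N$. This gives $\E F\le1/m+1/8$.

\emph{Planted case.} In a given sample, all $m$ noise signs of task $t$ equal $1$ with probability at least $1/2$. So with probability at least $1-1/T$, every task $t$ has a noise-free sample $l=l(t)$. On this event, put
\[
\vartheta_t=w^l_{t,i_t}\sum_{i\in[v]}w^l_{ti}\Big(\mathbf e_{l,i}+\sum_\alpha b^l_\alpha\mathbf e_{l,i,\alpha}\Big),\qquad
\theta_t^\star=\big(1,\tfrac12\cos\varphi_t,\tfrac12\sin\varphi_t,\epsilon\sqrt{2J}\,\vartheta_t\big),
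\]
where $i_t$ is the first endpoint of $e_t$. There are only $Jv$ distinct vectors in the large parentheses, so the $\theta_t^\star$ lie in a space of dimension $r$. The mean reward of $(t',e)$ in task $t$ is
\[
\tfrac12+\tfrac14\cos(\varphi_t-\varphi_{t'})+\tfrac\epsilon2\langle f_{t'e},\vartheta_t\rangle .
\]
Direct substitution gives $\langle f_{te},\vartheta_t\rangle=2\cdot\mathbf 1\{e=e_t\}$ and $|\langle f_{t'e},\vartheta_t\rangle|\le2$. The norm and range conditions of Section~\ref{sec:prob} hold, so this is a valid instance. Its means agree with \eqref{eq:sim} when $t'=t$, and differ by at most $\epsilon$ otherwise.

On this instance, an action with $t'\ne t$ has gap at least $2/T^2\ge\epsilon$. An action $(t,e)$ with $e\ne e_t$ has gap $\epsilon$. The assumed regret bound therefore gives $\E F\ge0.96$. It also shows that the expected number of plays with $t'\ne t$ is at most $T^3\sqrt{mN}$. By the chain rule, the Kullback--Leibler divergence of the true interaction from the simulated one is at most $\epsilon^2T^3\sqrt{mN}\le m^{3/2}/T^2=o(1)$. Hence $\E F\ge0.96-o(1)$ in the simulation as well.

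The test thus has advantage at least $1/2$ for large $n$. Both distributions can be sampled efficiently. A hybrid argument therefore gives a test on one sample with advantage at least $1/(2J)$, which is of order $1/\log n$. This contradiction proves the theorem with $c_a=1/(8g)$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}
With enough tasks, low rank alone lets a polynomial-time learner attain the regret rate of a known representation in multi-task linear MDPs, and the number of tasks needed does not grow with the number of episodes. Several questions remain. Our algorithm needs $d^{r+4}$ tasks, while Theorem~\ref{thm:hard} only excludes a constant exponent, and does so under a nonstandard assumption. That theorem also leaves open whether $\mathrm{poly}(d,H)$ tasks suffice for an efficient learner that may lose a factor $\mathrm{poly}(r)$. Finally, it would be useful to remove the knowledge of the noise variance, and to remove the term $dHT$, which matters for short tasks and for deterministic rewards.

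\end{document}
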